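# On the Tradeoff Between Robustness and Fairness for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

For two Gaussian classes of equal variance, Ma, Wang and Liu [1] showed that the variance of class-wise robust accuracy (VCRA) grows with the radius used in adversarial training. We extend this tradeoff to any number of classes with arbitrary unequal priors, for spherical Gaussians centered at equidistant vertices of a cube. As the training radius grows, average robust accuracy strictly increases, while the Lorenz curve of the class-wise robust accuracies strictly falls. VCRA itself strictly increases whenever the worst class has robust accuracy at least an explicit universal constant $p^*\approx0.653$. This constant is optimal. Without an additional condition, VCRA can decrease for every number of classes above two. We also show that the unequal-variance case of the theorem in [1] is false as stated, and we give the exact condition under which it holds.

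## 1 Introduction

Adversarial training (AT) [2] is a standard defense against small input perturbations. Its benefits are shared unevenly: some classes end up far less robust than others [3, 4]. Ma, Wang and Liu [1] observed that this disparity grows with the training radius. Their main result (Theorem 5.5) explains the observation by showing that VCRA is monotone in that radius for linear classifiers on two Gaussian classes.

With two classes, VCRA depends on a single gap, and AT moves a single threshold. With more classes, one class can gain territory from some rivals while losing it to others. The mean from which the variance is measured also moves. This leads to the following question:

> For an arbitrary number of classes, in what sense does a larger training radius reduce robust fairness, and when does it increase VCRA?

We answer it for a multi-class model that contains the equal-variance model of [1]. Our contributions are:

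- For any number of classes and any unequal priors, a larger radius strictly improves average robustness and strictly increases inequality in the Lorenz order (Theorems 4.3 and 4.4).
- VCRA strictly increases if the worst-class robust accuracy is at least $p^*$, a constant independent of all model parameters. No accuracy condition is needed if the priors take only two values or lie within a factor of two (Theorem 4.5).
- The constant $p^*$ and the restriction to two prior values are both optimal (Theorem 4.6).
- For two classes with unequal variances, we correct the theorem of [1] by a necessary and sufficient condition (Theorem 4.7).

## 2 Related Work

**Adversarial training.** Optimal robust classifiers for two Gaussian classes were derived in [5, 6], and for imbalanced two- and three-class problems in [7]. The method of [5, 6] translates each class by a fixed perturbation and checks that this perturbation is also the worst attack on the resulting Bayes rule. Our auxiliary Lemma 4.2 is an application of that method.

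**Robust fairness.** Xu et al. [4] showed that AT widens the gap between two Gaussian classes of different variance. The closest work to ours is [1], followed by Hu et al. [8]. The latter allow a general shared covariance and $\ell_p$ attacks, but treat two classes and the disparity of *standard* accuracy. Later analyses of inter-class distance [9] and long-tailed AT [10] also use binary models. We know of no earlier monotonicity theorem for VCRA with more than two classes.

**Ranking and selection.** Our class-wise accuracies coincide with the inclusion probabilities of Gupta's subset selection rule. The ordering of these probabilities, and the fact that their sum is largest at equal means, are classical [11, 12]. For logit choice probabilities, which sum to one, less noise is known to shift mass toward better alternatives [13]. Here the accuracies do not have a fixed sum, and we need to control their dispersion.

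## 3 Notation and Definition

The feature space is $\mathbb R^d$, the labels are $1,\dots,L$, and $\mathcal U(x,\epsilon)=\{z:\|z-x\|_\infty\le\epsilon\}$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. We abbreviate $\epsilon=\epsilon_{train}$ and $t=\epsilon_{test}$.

**Adversarial training.** AT minimizes the population risk $\mathbb P\{\exists z\in\mathcal U(x,\epsilon):f(z)\ne y\}$. Natural training is the case $\epsilon=0$.

**Robust fairness.** For a trained classifier $f$, put
$$p_i=\mathbb P\{f=i\text{ on }\mathcal U(x,t)\mid y=i\},\qquad \bar p=\frac1L\sum_ip_i,\qquad \mathrm{VCRA}=\frac1L\sum_i(p_i-\bar p)^2 .$$
With class priors $\pi_i$, the *average robust accuracy* is $\sum_i\pi_ip_i$, the robust accuracy on the whole distribution. It should be distinguished from the unweighted mean $\bar p$.

## 4 Theoretical Analysis

**Definition 4.1** (Multi-class Gaussian mixture). Let $s_1,\dots,s_L\in\{\pm1\}^d$ be distinct, and let $\nu\in\mathbb R^d$ and $\mu,\sigma>0$. Class $i$ has prior $\pi_i$ and distribution $\mathcal N(\nu+\mu s_i,\sigma^2I)$, where
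$$\pi_1\ge\dots\ge\pi_L>0,\qquad \pi_1>\pi_L .$$
The mixture is *equidistant* if every two of the vectors $s_i$ differ in the same number $h$ of coordinates.

One-hot means ($s_i=2e_i-\mathbf 1$) and rows of a Hadamard matrix give equidistant mixtures. The equal-variance model of [1] is the case $L=2$, $s_1=-s_2=\mathbf 1$, $\mu=(\mu_++\mu_-)/2$ and $\nu=(\mu_+-\mu_-)\mathbf 1/2$.

We fix $0<t<\mu$ and, as in [1], let $\epsilon$ range over $[0,t]$. For $t\ge\mu$ the attacker can make all classes identically distributed, so no classifier beats the best constant one.

### 4.1 Naturally and Adversarially Trained Models

Define the linear classifier
$$f_\epsilon(x)=\arg\max_i\Big\{\langle s_i,x-\nu\rangle+\frac{\sigma^2\log\pi_i}{\mu-\epsilon}\Big\}.\tag{1}$$
Let $C_i$ be the open set where $i$ is the unique maximizer. Let $g_i^u$ be the density of $\mathcal N(\nu+(\mu-u)s_i,\sigma^2I)$.

**Lemma 4.2.** *For the mixture in Definition 4.1:*

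1. *$f_\epsilon$ minimizes the adversarial risk among all Borel classifiers. If $\epsilon>0$, every minimizer equals $i$ throughout $C_i$, for each $i$.*
2. *Among continuous probability-valued models, the adversarial cross-entropy loss has a unique minimizer, and it predicts $f_\epsilon$.*
3. *However ties are broken, $f_\epsilon$ has $p_i=\int_{C_i}g_i^t$.*

The proof is in Appendix A.1. From now on the trained model is $f_\epsilon$, and the Bayes rule $f_0$ is the naturally trained model.

### 4.2 Tradeoff between Average Robustness and Robust Fairness

The first result does not require equidistance.

**Theorem 4.3.** *The average robust accuracy is strictly increasing in $\epsilon\in[0,t]$. For $0\le r<L$, the sum $\sum_{i>r}p_i$ is nonincreasing. It is strictly decreasing if $r\ge1$ and $\pi_r>\pi_{r+1}$.*

For equidistant mixtures, the rarest classes are also the least robust, and we can compare entire accuracy profiles.

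**Theorem 4.4.** *For an equidistant mixture, $p_1\ge\dots\ge p_L$. For every $1\le r<L$, the share*
$$\frac{p_{r+1}+\dots+p_L}{p_1+\dots+p_L}$$
*is strictly decreasing in $\epsilon\in[0,t]$.*

The proofs are in Appendices A.2 and A.3. Theorem 4.4 says that the normalized vector $q=p/\sum_ip_i$ strictly increases in the majorization order. Hence the Gini index, the Theil index and $\mathrm{VCRA}/\bar p^2=L\sum_iq_i^2-1$ all strictly increase. Since $\sum_ip_i$ is nonincreasing, the mean robust accuracy of the $k$ worst classes strictly decreases for every $k<L$.

VCRA itself is harder to control, because $\bar p$ can fall. Define
$$A(v,c)=\int_{-v}^\infty\phi(z)\Phi(z+c)\,dz,\qquad J(v,c)=\int_{-v}^\infty z\,\phi(z)\phi(z+c)\,dz,$$
$$p^*=\sup\{A(v,c):v>0,\ c\in\mathbb R,\ J(v,c)>0\}.\tag{2}$$
Lemma A.2 proves $1/2\le p^*<3/4$. Numerically, $p^*\approx0.653$, approached near $(v,c)=(0.49,1.44)$. No proof uses this numerical value.

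**Theorem 4.5** (Main theorem). *For an equidistant mixture with any $L\ge2$,*
$$\frac{d}{d\epsilon}\mathrm{VCRA}(f_\epsilon)>0$$
*at every $\epsilon\in[0,t]$ where at least one of the following holds:*

- *(a) the priors take exactly two distinct values;*
- *(b) $\pi_1\le2\pi_L$;*
- *(c) $\min_ip_i\ge p^*$.*

The proof is in Appendix A.4. Part (a) with $L=2$ recovers the equal-variance case of Theorem 5.5 of [1] for $t<\mu$.

Part (c) allows any priors. Since $p_L$ decreases with $\epsilon$, condition (c) at one radius implies it at all smaller radii. Each condition at a radius $\epsilon>0$ therefore gives $\mathrm{VCRA}(f_\epsilon)>\mathrm{VCRA}(f_0)$. This is a multi-class version of the comparison with natural training in Theorem 5.7 of [1].

### 4.3 Sharpness of the Conditions

**Theorem 4.6.** *Among equidistant mixtures whose priors take three values:*

1. *for every $L\ge3$, there is an instance with $\mathrm{VCRA}(f_t)<\mathrm{VCRA}(f_0)$;*
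2. *for every $p<p^*$, there are an instance and a radius $\epsilon\in(0,t)$ with $\min_ip_i>p$ and $\frac d{d\epsilon}\mathrm{VCRA}(f_\epsilon)<0$.*

Thus $p^*$ is the smallest threshold that works for all $L$. The proof is in Appendix A.5, which also shows that equidistance cannot be dropped from Theorems 4.4 and 4.5. We do not claim that the factor 2 in (b) is optimal.

### 4.4 Two Classes with Unequal Variances

Theorem 5.5 of [1] also covers classes $\mathcal N(\mu_+\mathbf 1,\sigma_+^2I)$ and $\mathcal N(-\mu_-\mathbf 1,\sigma_-^2I)$ with priors $\alpha,1-\alpha$ and $\sigma_->\sigma_+$. There, training is over linear classifiers, and the analysis assumes
$$\kappa:=\log\frac{\alpha\sigma_-}{(1-\alpha)\sigma_+}>0.$$
Put $\mu=(\mu_++\mu_-)/2$ and $\gamma=\sqrt d\,t\,(1/\sigma_+-1/\sigma_-)$.

**Theorem 4.7.** *In this setting, let $0<t<\mu$. Suppose some linear classifier has smaller adversarial risk at radius $t$ than both constant classifiers, which is automatic if $\alpha\ge1/2$. Then VCRA is increasing on $[0,t]$ if and only if*
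$$(\sigma_--\sigma_+)\gamma^2+4\sqrt d\,\mu\gamma\le2\kappa(\sigma_++\sigma_-).\tag{3}$$
*Otherwise VCRA strictly decreases to zero at some radius in $(0,t)$ and strictly increases afterwards.*

The proof is in Appendix A.6. Condition (3) fails for $d=1$, $\alpha=1/2$, $\sigma_+=1$, $\sigma_-=2$, $\mu_\pm=3$ and $t=1$, since $6.25>6\log2$. It also fails for all large $d$ when the other parameters are fixed. The argument in [1] correctly finds that the two class-wise risks move in opposite directions, but they may begin by moving toward each other.

## 5 Conclusion

For equidistant Gaussian classes with unequal priors, stronger AT always trades relative equality for average robustness. It also increases VCRA as long as every class keeps robust accuracy at least $p^*$, and no smaller universal threshold suffices. These results concern population minimizers under $\ell_\infty$ attacks. We do not treat finite samples or general covariances.

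## A Proofs

By translation, assume $\nu=0$. Let $\lambda=\phi/\Phi$. For a standard normal $Z$,
$$u+\lambda(u)=\mathbb E[u-Z\mid Z<u]>0,\qquad 1+\lambda'(u)=\mathrm{Var}(Z\mid Z<u)>0.$$
Since $(\log\lambda)'(u)=-u-\lambda(u)$, it follows that $-1<\lambda'<0$ and that $\lambda$ is log-concave.

### A.1 Naturally and Adversarially Trained Models

*Proof of Lemma 4.2.* Let $E_i(f,u)=\{x:f=i\text{ on }\mathcal U(x,u)\}$. For Borel $f$ its complement is analytic, so it is Lebesgue measurable. Every $f$ satisfies
$$E_i(f,u)\subseteq\{f=i\}+us_i.\tag{4}$$
Because $\langle s_i-s_j,s_i\rangle=\|s_i-s_j\|_1$, the perturbation $-us_i$ minimizes the margins of class $i$ against all $j$ in (1) simultaneously. Hence $C_i+us_i\subseteq E_i(f_\epsilon,u)$. Ties form a null set, so part 3 follows.

By (4), the robust accuracy of any $f$ at radius $\epsilon$ is at most
$$\sum_i\int_{\{f=i\}}\pi_ig_i^\epsilon\le\int\max_i\pi_ig_i^\epsilon .$$
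The $s_i$ have equal Euclidean norms, so $C_i$ is exactly the set where $\pi_ig_i^\epsilon$ is the unique maximum. Thus $f_\epsilon$ attains the bound.

Any other minimizer $f$ must have $E_i(f,\epsilon)=C_i+\epsilon s_i$ up to a null set. Let $\epsilon>0$ and $z\in C_i$. The open set $\operatorname{int}\mathcal U(z,\epsilon)\cap(C_i+\epsilon s_i)$ contains $z+\epsilon's_i$ for $\epsilon'$ slightly below $\epsilon$. It therefore meets $E_i(f,\epsilon)$, which forces $f(z)=i$. This proves part 1.

The adversarial cross-entropy of a model $(q_1,\dots,q_L)$ is at least $-\sum_i\int\pi_ig_i^\epsilon\log q_i$. By Gibbs' inequality, the only continuous minimizer of this bound is the posterior $q_i^*\propto\pi_ig_i^\epsilon$. The bound is exact for $q^*$, because $-\log q_i^*$ decreases in each margin of class $i$. This proves part 2. ∎

### A.2 Average Robustness

*Proof of Theorem 4.3.* Write $g_i=g_i^t$ and
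$$\tau=\frac{\mu-t}{\mu-\epsilon}\in(0,1].$$
Then $f_\epsilon=\arg\max_i\pi_i^\tau g_i$. Let $\epsilon<\epsilon'\le t$, with corresponding values $\tau<\tau'\le1$. Consider a point that is a tie for neither classifier and whose label changes from $i$ to $j\neq i$. At that point
$$(\pi_j/\pi_i)^\tau<g_i/g_j<(\pi_j/\pi_i)^{\tau'}.$$
Hence $\pi_j>\pi_i$, $g_j<g_i$ and $\pi_jg_j>\pi_ig_i$. At each such point, $\pi_{f(x)}g_{f(x)}(x)$ strictly increases and $g_{f(x)}(x)\mathbb 1\{f(x)>r\}$ does not increase. By Lemma 4.2, their integrals are $\sum_i\pi_ip_i$ and $\sum_{i>r}p_i$.

For strictness, take any $r$ with $\pi_r>\pi_{r+1}$; at least one exists. Let $u_\epsilon(x)$ be the largest score in (1) among $i>r$ minus the largest among $i\le r$. This continuous function tends to $+\infty$ along the ray through $s_L$ and to $-\infty$ along the ray through $s_1$. Moreover, $u_{\epsilon'}\le u_\epsilon-\eta$ for a constant $\eta>0$. On the nonempty open set $\{0<u_\epsilon<\eta\}$, the label moves from above $r$ to at most $r$. Both inequalities are therefore strict. ∎

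### A.3 The Lorenz Order

Assume the mixture is equidistant, and set
$$m=\frac{\sqrt{2h}\,(\mu-t)}{\sigma}>0,\qquad b_i=\frac{\tau\log\pi_i}{m}.$$
Thus $b_1\ge\dots\ge b_L$ and $b_1>b_L$. A dot denotes $(\mu-\epsilon)\frac d{d\epsilon}$, so $\dot b_i=b_i$ and $\dot m=0$. Define
$$H(x)=\prod_l\Phi(x-b_l),\qquad \Lambda(u)=\frac{\phi(u-m)}{\Phi(u)}=e^{mu-m^2/2}\lambda(u),$$
$$P(b)=\int H(x)\Lambda(x-b)\,dx,\qquad w_{ij}=\int H(x)\Lambda(x-b_i)\lambda(x-b_j)\,dx>0\quad(i\ne j).$$

**Lemma A.1.** *We have $p_i=P(b_i)$, and $e^{mb}P'(b)$ is positive and increasing in $b$. Moreover,*
$$\dot p_i=\sum_{j\ne i}(b_i-b_j)w_{ij},\qquad e^{mb_i}w_{ij}=e^{mb_j}w_{ji},\qquad\sum_{j\ne i}w_{ij}\le1.\tag{5}$$
*In particular, $w_{ij}\le w_{ji}$ for $i<j$.*

*Proof.* For distinct $i,j,k$ we have
$$\|s_i-s_j\|_2^2=4h,\qquad \langle s_i-s_j,s_i\rangle=\langle s_i-s_j,s_i-s_k\rangle=2h.$$
Under $g_i^t$, the margins of class $i$ divided by $\sigma\sqrt{2h}$ therefore have the law of $(Z_i-Z_j+m+b_i-b_j)_{j\ne i}$, where the $Z_l$ are independent standard normals. Hence
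$$p_i=\int\phi(z)\prod_{j\ne i}\Phi(z+m+b_i-b_j)\,dz=P(b_i).\tag{6}$$
Differentiating (6) gives the first identity in (5). The second follows from the formula for $\Lambda$. The third holds because $\sum_{j\neq i}w_{ij}$ is the integral of $\phi(x-m-b_i)\le1$ against the probability density $\big(\prod_{j\ne i}\Phi(x-b_j)\big)'$.

Finally, $\Lambda$ is integrable and $H'$ is positive and bounded. Differentiating $P(b)=\int H(u+b)\Lambda(u)\,du$ gives
$$e^{mb}P'(b)=\int H'(x)e^{mx-m^2/2}\lambda(x-b)\,dx .$$
This is positive, and it increases with $b$ because $\lambda$ decreases. ∎

*Proof of Theorem 4.4.* The ordering of the $p_i$ follows from $P'>0$.

Let $\rho_k(b)$ be the mean of $\lambda(x-b_k)$ under the density $H(x)\Lambda(x-b)/P(b)$, so that $w_{ik}=p_i\rho_k(b_i)$. For $b>b'$, the ratio $\lambda(x-b)/\lambda(x-b')$ increases in $x$ by log-concavity. These densities are therefore stochastically increasing in $b$. Since $\lambda$ decreases, $\rho_k$ is nonincreasing.

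Fix $r$, and put
$$\Sigma_+=\sum_{i\le r}p_i,\qquad\Sigma_-=\sum_{j>r}p_j,\qquad\Gamma=\sum_{k\le r}(b_k-b_r)\rho_k(b_r).$$
A pair $r<i<j$ contributes $(b_i-b_j)(w_{ij}-w_{ji})\le0$ to $\dot\Sigma_-$. Thus
$$-\dot\Sigma_-\ge\sum_{j>r}p_j\sum_{k\le r}(b_k-b_j)\rho_k(b_j)\ge\Gamma\,\Sigma_- .$$
In $-\dot\Sigma_+=\sum_{i\le r}\sum_{k\ne i}(b_k-b_i)w_{ik}$, the terms with $k>i$ are nonpositive, and the term $(i,k)=(1,L)$ is negative. Thus
$$-\dot\Sigma_+<\sum_{i\le r}p_i\sum_{k<i}(b_k-b_i)\rho_k(b_i)\le\Gamma\,\Sigma_+ .$$
So $\log(\Sigma_+/\Sigma_-)$ has a positive derivative, which proves the theorem. ∎

### A.4 The Variance of Class-wise Robust Accuracy

The constant $p^*$ enters through a Neyman–Pearson argument.

**Lemma A.2.** *Let $G:\mathbb R\to[0,1]$ be measurable and let $c\in\mathbb R$. Then*
$$\int\phi(z)\Phi(z+c)G(z)\,dz>p^*\quad\Longrightarrow\quad\int z\,\phi(z)\phi(z+c)G(z)\,dz\le0 .$$
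*Moreover, $1/2\le p^*<3/4$.*

*Proof.* Call the two integrals $A_G$ and $J_G$. We assume $J_G>0$ and show $A_G\le p^*$.

The function $J(\cdot,c)$ is positive at $0$ and strictly decreasing on $[0,\infty)$. If it stays positive, then $A_G\le\lim_{v\to\infty}A(v,c)\le p^*$.

Otherwise it vanishes at some $v>0$, and $A(v,c)\le p^*$ by continuity. Put $\eta=v\lambda(c-v)>0$. The function $u\mapsto u\lambda(c-u)$ increases on $(0,\infty)$, so $\eta+z\lambda(z+c)$ has the sign of $z+v$. Therefore
$$\int\big(G(z)-\mathbb 1\{z>-v\}\big)\big(\eta+z\lambda(z+c)\big)\phi(z)\Phi(z+c)\,dz\le0 .$$
This says $\eta A_G+J_G\le\eta A(v,c)$, so $A_G\le p^*$.

Taking $c=0$ and $v\to\infty$ in (2) gives $p^*\ge1/2$. For the upper bound, put $u=c/\sqrt2$. Then $A(v,c)\le\min\{\Phi(v),\Phi(u)\}$. The product $\phi(z)\phi(z+c)$ is proportional to the $\mathcal N(-c/2,1/2)$ density, so $J(v,c)$ has the sign of
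$$\lambda(\sqrt2v-u)-u.$$
This expression decreases in both $v$ and $u$. At $v=u=2/3$ it is less than $\lambda(1/4)-2/3$, which is negative because $\lambda(1/4)<0.65$. Hence $J(v,c)>0$ forces $\min\{v,u\}<2/3$, and $p^*\le\Phi(2/3)<3/4$. ∎

*Proof of Theorem 4.5.* Write $V=\mathrm{VCRA}(f_\epsilon)$ and
$$T_{kj}=(p_k-\bar p)w_{kj}+(\bar p-p_j)w_{jk},\qquad S_r=\sum_{k\le r<j}T_{kj}.$$
By (5),
$$\frac L2\dot V=\sum_i(p_i-\bar p)\dot p_i=\sum_{k<j}(b_k-b_j)T_{kj}=\sum_{r=1}^{L-1}(b_r-b_{r+1})S_r .$$
It suffices to prove $S_r>0$ whenever $b_r>b_{r+1}$. Fix such an $r$. If $p_{r+1}\le\bar p$, then $w_{jk}\ge w_{kj}$ gives
$$T_{kj}\ge(p_k-p_j)w_{kj}>0\qquad(k\le r<j).\tag{7}$$

**Condition (a).** Here $p_{r+1}=p_L\le\bar p$, so (7) applies.

**Condition (b).** Let $b\in[b_L,b_1]$. Then $e^{m(b-b_L)}\le(\pi_1/\pi_L)^\tau\le2$. By Lemma A.1, $P'(u)\le e^{m(b-u)}P'(b)$ for $u\le b$. Hence
$$m\big(P(b)-\bar p\big)<m\int_{b_L}^bP'(u)\,du\le\big(e^{m(b-b_L)}-1\big)P'(b)\le P'(b).$$
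So $\psi(b)=e^{-mb}(P(b)-\bar p)$ strictly increases on $[b_L,b_1]$. By (5),
$$T_{kj}=e^{mb_j}w_{jk}\big(\psi(b_k)-\psi(b_j)\big)>0\qquad(k\le r<j).$$

**Condition (c).** By (7), we may assume $p_{r+1}>\bar p$. Then $p_k>\bar p$ for all $k\le r$. It is therefore enough to show, for each fixed $k\le r$, that
$$\sum_{j>r}(\bar p-p_j)w_{jk}\ge0.\tag{8}$$
Let $n$ be the largest index with $p_n>\bar p$. Then $r<n<L$ and $b_n>b_L$.

Write $\phi_l=\phi(x-b_l)$, $\Phi_l=\Phi(x-b_l)$ and $Q_l=1-\Phi_l$. For $j>r$, define
$$G_j=\prod_{l\ne j,k}\Phi_l,\qquad W_j(b)=\int\phi(x-m-b)\,\phi_k\,G_j\,dx .$$
Then $w_{jk}=W_j(b_j)$ and $G_j=G_L\Phi_L/\Phi_j\ge G_L$.

*Step 1: each $W_j$ is nonincreasing on $[b_L,\infty)$.* The function $\Phi_kG_L$ is strictly increasing. So for $b>b_L$,
$$\int\phi(x-m-b)\Phi_kG_j\,dx\ge\int\phi(x-m-b)\Phi_kG_L\,dx>p_L\ge p^*.$$
Apply Lemma A.2 with $z=x-m-b$, $c=m+b-b_k$ and $G(z)=G_j(z+m+b)$. Its conclusion is exactly $W_j'(b)\le0$.

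*Step 2: comparison with a common value.* Put
$$\omega=W_L(b_n),\qquad a_j=W_j(b_n)-\omega\ge0 .$$
Step 1 gives
$$w_{jk}\ge W_j(b_n)\ge\omega\quad(j>n),\qquad w_{jk}\le\omega+a_j\quad(r<j\le n).\tag{9}$$

*Step 3: $\sum_{r<j\le n}a_j\le\omega$.* Write $z=x-m-b_n$. We have $G_j-G_L\le G_LQ_j/\Phi_j$. The normal hazard rate $u\mapsto\lambda(-u)$ is increasing and $b_j\le b_k$, so $\phi_kQ_j\le\phi_jQ_k$. Therefore
$$\sum_{r<j\le n}a_j\le\int\phi(z)\,Q_k\,G_L\sum_{r<j\le n}\frac{\phi_j}{\Phi_j}\,dx\le\int\phi(z)\,Q_k\,G_L'\,dx .$$
Integration by parts turns the last integral into
$$\omega+\int z\,\phi(z)\,Q_k\,G_L\,dx .$$
The ratio $Q_k/\phi_k$ is positive and decreasing in $x$. If $\beta$ is its value at $z=0$, then $zQ_k\le\beta z\phi_k$ everywhere. The remaining integral is thus at most $\beta W_L'(b_n)$, which is nonpositive by Step 1.

*Step 4: proof of (8).* Use (9), Step 3 and $\sum_i(p_i-\bar p)=0$:
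$$
\begin{aligned}
\sum_{j>r}(\bar p-p_j)w_{jk}&\ge\omega\sum_{j>r}(\bar p-p_j)-\sum_{r<j\le n}(p_j-\bar p)a_j\\
&\ge\omega\Big[\sum_{i\le r}(p_i-\bar p)-(p_{r+1}-\bar p)\Big]\ge0 .
\end{aligned}
$$
The last inequality holds because $p_i\ge p_{r+1}>\bar p$ for $i\le r$. ∎

### A.5 Sharpness of the Conditions

*Proof of Theorem 4.6.* Only differences of the $b_i$ enter (5) and (6). Any $m>0$ and any ordered nonconstant vector $b$ can be realized at prescribed radii. To do so, take $d=L$, $s_i=2e_i-\mathbf 1$, $\sigma=2(\mu-t)/m$ and $\pi_i\propto e^{mb_i/\tau}$.

*Part 1.* Let $t=\mu/2$ and $\pi\propto(1,e^{-m^2},e^{-4m^2},\dots,e^{-4m^2})$. Up to additive constants,
$$b=(0,-m/2,-2m,\dots,-2m)\ \text{ at }\epsilon=0,\qquad b=(0,-m,-4m,\dots,-4m)\ \text{ at }\epsilon=t .$$
By (6), as $m\to\infty$ the two accuracy vectors tend to $(1,1,0,\dots,0)$ and $(1,\frac12,0,\dots,0)$. Hence
$$\mathrm{VCRA}(f_0)-\mathrm{VCRA}(f_t)\longrightarrow\frac{3L-7}{4L^2}>0 .$$

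*Part 2.* Fix $0<\epsilon<t<\mu$. By (2), choose $v>0$ and $c$ with $A(v,c)>p$ and $J(v,c)>0$. Put
$$A_u=A(v+u,c+u),\qquad B_u=\int_{-v}^\infty\phi(z-u)\phi(z+c)\,dz .$$
The function $A_u$ is strictly increasing, and the derivative of $B_u$ at $0$ is $J(v,c)>0$. So we can fix $\delta>0$ with $A_\delta>A_0$ and $B_\delta>B_0$.

Let $L=2N+1$ and $m=\sqrt{2\log N}+\delta+v$. Set $b_1=m-c$, which exceeds $\delta$ for large $N$. Give $N$ of the other classes bias $\delta$ and the remaining $N$ bias $0$.

For $u\ne0$ we have the standard limit $\Phi(\sqrt{2\log N}+u)^N\to\mathbb 1\{u>0\}$, and the same holds with exponent $N-1$. Hence, for $j\ge2$ and almost every $z$,
$$\prod_{l\ne1,j}\Phi(z+m+b_j-b_l)\longrightarrow\mathbb 1\{z>-v-b_j\}.$$
Dominated convergence gives $p_j\to A_{b_j}$ and $w_{j1}\to B_{b_j}$. In particular, $\min_ip_i\to A_0>p$ and $\bar p\to(A_0+A_\delta)/2$.

By (5), $|\dot p_1|\le b_1$, and $|\dot p_j+(b_1-b_j)w_{j1}|\le\delta$ for $j\ge2$. Since $b_1\to\infty$,
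$$\frac{\dot V}{b_1}=\frac2L\sum_i(p_i-\bar p)\frac{\dot p_i}{b_1}\longrightarrow-\frac12(A_\delta-A_0)(B_\delta-B_0)<0 .$$
Any sufficiently large $N$ gives the required instance. ∎

**Remark** (Equidistance). Take $s_1=(1,-1,1,\dots,1)$, $s_2=(-1,1,1,\dots,1)$, $s_3=-\mathbf 1$ and $\pi_1=\pi_2>\pi_3$. Then $p_1=p_2\le\Phi(\sqrt2(\mu-t)/\sigma)$, whereas $p_3\to1$ uniformly on $[0,t]$ as $d\to\infty$. So $p_3>p_1$ for large $d$. As $\epsilon$ increases, $C_1$ grows, and $p_3$ strictly decreases by Theorem 4.3. Thus VCRA strictly decreases and the share of the worst classes increases.

### A.6 Two Classes with Unequal Variances

*Proof of Theorem 4.7.* Consider a linear classifier with $\|w\|_2=1$ and intercept $b$. Its class-wise robust accuracies at radius $\epsilon$ are $\Phi(z_\pm)$, where
$$z_\pm=\frac{\mu_\pm\langle w,\mathbf 1\rangle\pm b-\epsilon\|w\|_1}{\sigma_\pm}.$$
These satisfy
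$$\sigma_+z_++\sigma_-z_-\le2(\mu-\epsilon)\|w\|_1\le2\sqrt d\,(\mu-\epsilon),$$
with equality throughout only for $w=\mathbf 1/\sqrt d$. Every other direction is therefore strictly dominated.

Parametrize the equality line by $z_+$. The derivative of $\alpha\Phi(z_+)+(1-\alpha)\Phi(z_-)$ has the sign of $2\kappa-z_+^2+z_-^2$. This is a strictly concave quadratic in $z_+$ that is positive at $0$. The only local maximum is thus at its positive root.

The limits at the two ends of the line are the accuracies of the constant classifiers. The hypothesis at radius $t$ also holds at every smaller radius, so this local maximum is global. Beyond it the accuracy strictly decreases to $\alpha$, which shows that the hypothesis is automatic for $\alpha\ge1/2$.

At the optimum, $\xi=z_+-z_-$ is positive and $z_++z_-=2\kappa/\xi$. Substituting into the equation of the line gives
$$\frac{2\kappa(\sigma_++\sigma_-)}{\xi}-(\sigma_--\sigma_+)\xi=4\sqrt d\,(\mu-\epsilon).\tag{10}$$
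The left side strictly decreases in $\xi$, so $\xi$ is continuous and strictly increasing in $\epsilon$.

At the test radius, the accuracies are $p_\pm=\Phi(\tilde z_\pm)$ with $\tilde z_\pm=z_\pm-\sqrt d\,(t-\epsilon)/\sigma_\pm$. Hence
$$\sigma_+\tilde z_++\sigma_-\tilde z_-=2\sqrt d\,(\mu-t),\qquad\tilde z_+-\tilde z_-=\xi-\gamma(1-\epsilon/t).$$
The first expression is constant. The second is strictly increasing and is positive at $\epsilon=t$. It follows that $\tilde z_+$ strictly increases and $\tilde z_-$ strictly decreases. So $p_+-p_-$ is strictly increasing and is positive at $t$.

Since $\mathrm{VCRA}=(p_+-p_-)^2/4$, it increases on all of $[0,t]$ exactly when $\xi\ge\gamma$ at $\epsilon=0$. By (10), this is condition (3). Otherwise $p_+-p_-$ crosses zero exactly once in $(0,t)$, which gives the remaining claim. ∎
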